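# A SHORT PROOF OF THE OPTIMALITY OF THE BLOCKED SCAN STATISTIC

Claude

*Autonomous unpublished manuscript*

Walther (2010) showed that the blocked scan statistic, calibrated by permutation, detects a rectangular cluster in the planar Bernoulli model at the optimal threshold. The design distribution is assumed continuous with independent marginals, and the cluster has design probability at most $1/8$. We give a short, self-contained proof for the same procedure and with the same second-order terms. The main observation is that, for a window containing $n$ of the $N$ locations, the part of the log-likelihood ratio coming from outside the window is at most $2/\log(N/n)$ times the part coming from inside. Hoeffding's classical inequality therefore controls the critical values, and everything else follows from means and variances. The lower bound for a known rectangle is proved for tests whose level holds conditionally on the locations. For unconditional level it is proved outside a degenerate range, in which it can fail.

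## 1. Introduction and overview of results

Let $\mathbf Z=((X_1,Y_1),\dots,(X_N,Y_N))$ be i.i.d. locations from a continuous distribution $F$ on $\mathbf R^2$ with independent marginals $F_X$ and $F_Y$. Given $\mathbf Z$, the locations carry independent labels in $\{0,1\}$. A label equals 1 with probability $p$ inside an unknown axis-parallel rectangle $R$, possibly unbounded, and with probability $q$ outside. The problem is to test $p=q$ against $q<p$. Its difficulty is measured by

$$D(f,p,q):=f(1-f)\frac{(p-q)^2}{p(1-q)},\qquad f=F(R).$$

Theorem 2 of Walther (2010) places the detection threshold for small rectangles at $ND=2\log(1/f)$, requires $ND\to\infty$ for large ones, and shows that the blocked scan attains both bounds. The original proof has three substantial parts. It derives a new hypergeometric tail inequality from Stirling's formula. It approximates rectangles under $F$, transfers the approximation to the empirical measure, and controls four random ratios to a tuned tolerance. For the lower bounds it relies on arguments in Dümbgen and Walther (2008).

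Simpler arguments are known for related problems. Rivera and Walther (2013) treat intervals under a known null distribution. They work with the square root of the log-likelihood ratio and bound its tail by inverting Hoeffding's inequality, and we borrow both devices; see also Walther and Perry (2022). Walther (2022) gives a short proof of a tail bound for the two-sample statistic used here, but under i.i.d. sampling, whereas our critical values come from the permutation distribution. Arias-Castro, Castro, Tánczos and Wang (2018) apply Hoeffding's results on sampling without replacement to a permutation scan. Their theorem concerns standardized sums over intervals much longer than $\log^3N$, with signals exceeding $\sqrt{2\log N}$ by a fixed factor.

We keep the union bound over each block from Walther (2010) and replace the three parts above as follows.

- A deterministic inequality (Lemma 1) reduces the two-sample statistic to its one-sample part. The reduction costs only an additive constant in the critical values, so no refined hypergeometric inequality is needed.
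- The detecting window is chosen directly from the marginal ranks (Lemma 2). No approximation theorem is used, and on the square-root scale every random error is $O_p(1)$.
- The lower bounds follow from the inequalities of Chebyshev and Cauchy–Schwarz.

As in the original proof, we work with independent marginals. We do not address the extension to weakly dependent marginals mentioned in Walther (2010), or the running time of the algorithm.

## 2. The blocked scan statistic

Write $\#W$ for the number of locations in a set $W$, and put
$$K(x,y):=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.$$
Let $\hat p$, $\hat q$ and $\bar p$ be the proportions of 1's in $W$, in $W^c$ and in the whole sample. With $n=\#W$, the statistic of Kulldorff (1997) is

$$T(W):=nK(\hat p,\bar p)+(N-n)K(\hat q,\bar p)$$

if $0<n<N$ and $\hat q<\hat p$, and $T(W):=0$ otherwise.

We recall the windows of Walther (2010). Let $X_{(1)}<\dots<X_{(N)}$ be the ordered first coordinates, with $X_{(0)}=-\infty$ and $X_{(k)}=\infty$ for $k>N$. An *$X$-interval of mesh $h$ and span $d$* is an interval

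$$\big[X_{(\lceil jhN\rceil)},\,X_{(\lceil (j+d)hN\rceil)}\big]$$

with integers $0\le j\le1/h$ and $d\ge1$. It contains at most $dhN+2$ of the first coordinates, and at least $dhN$ if both endpoints are finite. $Y$-intervals are defined in the same way.

For $3\le\ell\le\ell_{\max}:=\lfloor\log_2(N/(2\log N))\rfloor$ and $0\le i\le\ell$, set

$$\gamma:=\frac1{6\sqrt\ell},\qquad h:=\gamma2^{i-\ell},\qquad h':=\gamma2^{-i}.$$

The block $\mathcal B_\ell$ consists, for $i=0,\dots,\ell$, of all products of an $X$-interval of mesh $h$ and span at most $1/\gamma$ with a $Y$-interval of mesh $h'$ and span at most $2/\gamma$. This is the set $\mathcal R_{\mathrm{app},N}(2^{-\ell},\ell^{-1/2})$ of Walther (2010).

Let $\mathbb P_\pi$ refer to a uniformly random permutation of the observed labels over the observed locations. Let $Q_\ell(\beta)$ be the $(1-\beta)$-quantile of $\max_{W\in\mathcal B_\ell}T(W)$ under $\mathbb P_\pi$. A window $W\in\mathcal B_\ell$ is *significant* if

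$$T(W)>c_\ell:=Q_\ell(\tilde\alpha/\ell^2).$$

Here $\tilde\alpha$ is taken as large as possible subject to the $\mathbb P_\pi$-probability of finding a significant window being at most $\alpha$. We only use $\tilde\alpha\ge\alpha$, which holds because $\sum_{\ell\ge3}\ell^{-2}<1$.

**Lemma 1.** *If $0<n<N$ and $\hat q<\hat p$, then*

$$\frac{n(N-n)}{2N}\,\frac{(\hat p-\hat q)^2}{\hat p(1-\hat q)}\;\le\;T(W)\;\le\;\Big(1+\frac2{\log(N/n)}\Big)\,nK(\hat p,\bar p).$$

The left inequality appears in Walther's proof. The right one is the source of our simplification. It rests on a familiar type of comparison between relative entropy and $\chi^2$ divergence under a bounded likelihood ratio; see, for example, Sason and Verdú (2016). In block $\ell$ the extra factor is $1+O(1/\ell)$, and it multiplies a critical value of order $\ell$. This gives the following bound.

**Corollary 1.** *For all locations with distinct coordinates, all labels and all $3\le\ell\le\ell_{\max}$,*
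$$c_\ell\le\ell\log2+5\log\ell+C_\alpha,$$
*where $C_\alpha$ depends only on $\alpha$.*

The bound is uniform in $\bar p$. By contrast, the constant in Theorem 4 of Walther (2010) is unbounded as $n\bar p\to0$. That regime includes detectable alternatives, such as $p=1$, $q=0$, $F(R)=3(\log N)/N$.

From now on all parameters may depend on $N$, and $O_p$ refers to the given sequence of models.

**Lemma 2.** *Let $R$ be a rectangle with $2^{-\ell-1}<F(R)\le2^{-\ell}$, where $3\le\ell\le\ell_{\max}$. With probability tending to one, a window $W\in\mathcal B_\ell$ can be selected from the locations alone so that $W\subset R$ and*
$$\sqrt{\#W}\ge(1-4\gamma)\sqrt{NF(R)}-O_p(1).$$

## 3. Optimality

Fix $\alpha\in(0,1)$ and a sequence of design distributions $F^N$. Tests $\phi_N$, possibly randomized, have *asymptotic level $\alpha$* if $\limsup\mathbb E\phi_N\le\alpha$ for every fixed $p=q\in[0,1]$. They have *conditional asymptotic level $\alpha$* if $\mathbb E(\phi_N\mid\mathbf Z)\le\alpha+o_p(1)$ for every such value. Alternatives always have $q_N<p_N$. We write $\mathbb P_N$ for the model $(F^N,R_N,p_N,q_N)$ and set

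$$f_N:=F^N(R_N),\qquad L_N:=\log(1/f_N),\qquad D_N:=D(f_N,p_N,q_N).$$

**Theorem 1** [Walther (2010), Theorem 2].

(a) *Let the $F^N$ be continuous with independent marginals, and let $0<f_N\le1/8$. If*
$$ND_N\ge(2+\varepsilon_N)L_N\qquad\text{and}\qquad\varepsilon_N\sqrt{L_N}\to\infty,$$
*then with $\mathbb P_N$-probability tending to one the blocked scan finds a significant window contained in $R_N$.*

(b1) *Let the $F^N$ be continuous and let $\phi_N$ have asymptotic level $\alpha$. Prescribe numbers $f_N$ and $\varepsilon_N$ with $(\log N)^2/N\le f_N\to0$ and $\varepsilon_N\sqrt{L_N}\to\infty$. Then for large $N$ there are $(R_N,p_N,q_N)$ with $F^N(R_N)=f_N$ and $ND_N\ge(2-\varepsilon_N)L_N$, such that*
$$\limsup_N\mathbb P_N(\phi_N\text{ rejects})\le\alpha.$$

(b2) *Let the $F^N$ be continuous, let $R_N$ be rectangles with $m_N:=Nf_N(1-f_N)>0$, and let $0\le b_N<m_N$. Let $\phi_N$, which may depend on $R_N$, have conditional asymptotic level $\alpha$. If $\mathbb P_N(\phi_N\text{ rejects})\to1$ for every sequence $(p_N,q_N)$ with $ND_N\ge b_N$, then $b_N\to\infty$. Unconditional asymptotic level $\alpha$ suffices if $m_N\to\infty$ or $\limsup b_N/m_N<1$.*

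The version of (b1) without prescribed values follows by taking $f_N=N^{-1/2}$ and $\varepsilon_N=(\log N)^{-1/4}$. The rectangles constructed for (b1) are strips over intervals on one axis, which can be either axis. Hence we also obtain Theorem 3 of Walther (2010), on clusters that live on a marginal.

*The meaning of level in* (b2). The original statement says only "asymptotic level", within an analysis that conditions on the locations. For large rectangles, which (b2) is meant to address, $m_N\to\infty$ and both readings are covered. In the remaining degenerate range the unconditional reading can fail, as the following example shows.

Take $f_N=\lambda/N$ with $\lambda=4\log(1/\alpha)$, and $b_N=(1-1/N)m_N\to\lambda$. Reject if $R_N$ contains no label 0 and at most half of all labels are 1. If $p=q\le3/4$, the rejection probability is at most $(1-f_N/4)^N\le\alpha$. If $p=q>3/4$, it tends to zero. On the other hand, $ND_N\ge b_N$ forces $p_N-q_N\ge1-1/N$, because $p-q\le p(1-q)$. So the power tends to one although $b_N$ is bounded.

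## 4. Proofs

We drop the index $N$ where convenient.

**Proof of Lemma 1.** Put $V(z):=z(1-z)$. Taylor's formula gives, for $x\in[0,1]$,

$$K(x,\bar p)=(x-\bar p)^2\int_0^1\frac{1-t}{V(\bar p+t(x-\bar p))}\,dt.\tag{1}$$

The left inequality follows because $V\le\hat p(1-\hat q)$ on $[\hat q,\hat p]$ and
$$n(\hat p-\bar p)^2+(N-n)(\hat q-\bar p)^2=\frac{n(N-n)}N(\hat p-\hat q)^2.$$

For the right inequality put $r:=(N-n)/n$ and $\Delta:=\bar p-\hat q$, so that $\hat p-\bar p=r\Delta$. Since $0<\Delta\le\bar p$,
$$V(\bar p-t\Delta)\ge(1-t)V(\bar p),\qquad V(\bar p+tr\Delta)\le(1+tr)V(\bar p).$$
Inserting these bounds in (1) gives
$$(N-n)K(\hat q,\bar p)\le\frac{nr\Delta^2}{V(\bar p)},\qquad nK(\hat p,\bar p)\ge\frac{nr\Delta^2}{V(\bar p)}\int_0^1\frac{r(1-t)}{1+tr}\,dt.$$
Integrating by parts, the last integral equals $\int_0^1\log(1+tr)\,dt$. By concavity this is at least $\frac12\log(1+r)=\frac12\log(N/n)$. $\square$

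**Proof of Corollary 1.** Counting the choices of $i$, of the two left endpoints and of the two spans gives
$$|\mathcal B_\ell|\le(\ell+1)\cdot\frac4{\gamma^22^{-\ell}}\cdot\frac2{\gamma^2}\le C\ell^32^\ell$$
with a universal constant $C$. A window contains no more locations than either of its sides contains coordinates. Since $N2^{-\ell}\ge2$, every $W\in\mathcal B_\ell$ therefore satisfies

$$\frac{\#W}N\le\min(2^{i-\ell},2^{1-i})+\frac2N\le2^{(1-\ell)/2}+2^{-\ell}\le e^{-\ell/8}.\tag{2}$$

The last inequality reads $5/8\le e^{-3/8}$ for $\ell=3$, and its left side decays faster than its right side.

Hoeffding's inequality for sampling without replacement [Hoeffding (1963), Theorem 1 and Section 6] states that
$$\mathbb P_\pi(\hat p\ge x)\le e^{-nK(x,\bar p)}\qquad\text{for }\bar p<x\le1.$$
[As in Chvátal (1979), any $k$ given labels all equal 1 with probability at most $\bar p^{\,k}$. Hence $\mathbb E_\pi(1+z)^{n\hat p}\le(1+z\bar p)^n$ for $z\ge0$, and one applies Markov's inequality and optimizes in $z$.]

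As $K(\cdot,\bar p)$ increases on $[\bar p,1]$, it follows that $\mathbb P_\pi(\hat p>\bar p,\ nK(\hat p,\bar p)>t)\le e^{-t}$ for $t\ge0$. Lemma 1 and (2) now give
$$\mathbb P_\pi\big(T(W)>(1+16/\ell)\,t\big)\le e^{-t},\qquad W\in\mathcal B_\ell.$$
By the union bound,
$$c_\ell\le Q_\ell(\alpha/\ell^2)\le(1+16/\ell)\log(C\ell^52^\ell/\alpha)\le\ell\log2+5\log\ell+C_\alpha.\qquad\square$$

**Proof of Lemma 2.** Write $R=I\times J$, $u:=F_X(I)$ and $v:=F_Y(J)$, so that $f=uv$. As in Walther (2010), choose $i\in\{0,\dots,\ell\}$ with $2^{i-\ell-1}<u\le2^{i-\ell}$. Then $2^{-i-1}<v<2^{1-i}$, and so

$$\frac1{2\gamma}<\frac uh\le\frac1\gamma,\qquad\frac1{2\gamma}<\frac v{h'}<\frac2\gamma.\tag{3}$$

Let $\hat u$ and $\hat v$ be the empirical marginal probabilities of $I$ and $J$, and put $\zeta:=|\hat u/u-1|+|\hat v/v-1|$. Since $u,v\ge f$, we have $\mathbb E\zeta\le2/\sqrt{Nf}$. As $Nf>\log N$, we may work on the event $\zeta\le1/2$. On this event $1-\zeta-4\gamma>0$.

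The first coordinates in $I$ have consecutive ranks $a+1,\dots,a+N\hat u$. The real interval $(a,a+N\hat u]$ contains at least $d+1:=\lfloor(1-\zeta)u/h\rfloor$ consecutive multiples of $hN$. By (3) and $1/(4\gamma)>2$, we have $1\le d\le1/\gamma$. Thus $I$ contains an $X$-interval $I'$ of mesh $h$ and span $d$, whose empirical probability is
$$u'\ge dh\ge(1-\zeta)u-2h\ge(1-\zeta-4\gamma)u.$$
In the same way $J$ contains a $Y$-interval $J'$ of mesh $h'$ and span at most $2/\gamma$, with empirical probability $v'\ge(1-\zeta-4\gamma)v$. Take the leftmost choice in each case. Then $W:=I'\times J'$ belongs to $\mathcal B_\ell$ and lies in $R$.

This construction uses only the two sets of marginal order statistics. Given these, the $X$-ranks are matched to the $Y$-ranks uniformly at random, because the marginals are independent. So $\#W$ is conditionally hypergeometric with mean $\mu:=Nu'v'$ and variance at most $\mu$. Hence
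$$\mathbb E\big(\sqrt{\#W}-\sqrt\mu\big)^2\le\mathbb E\,\frac{(\#W-\mu)^2}\mu\le1.$$
Finally, $\sqrt\mu\ge(1-4\gamma)\sqrt{Nf}-\zeta\sqrt{Nf}$, and $\zeta\sqrt{Nf}=O_p(1)$. $\square$

**Proof of Theorem 1(a).** Put
$$\delta:=p-q,\qquad\sigma^2:=p(1-q),\qquad\omega:=\sqrt{ND}-\sqrt{2L}.$$
Then $\delta\le\sigma^2\le1$, so $\delta/\sigma\le1$ and $D\le f$. For large $N$ the hypothesis gives $\omega\ge0$ and $\omega^2+2\omega\sqrt{2L}\ge\varepsilon_NL$. Dividing by $\sqrt L\ge1$ shows that $\omega\to\infty$.

If $Nf<2\log N$ along a subsequence, then along it
$$\omega\le\sqrt{Nf}-\sqrt{2L}\le\sqrt{2\log N}-\sqrt{2\log N-2\log(2\log N)}\to0,$$
which is impossible. Hence $\ell:=\lfloor\log_2(1/f)\rfloor$ lies in $[3,\ell_{\max}]$ for large $N$. Since $\ell\log2\le L\le\ell$, Corollary 1 yields

$$\sqrt{2c_\ell}\le\sqrt{2L}+O(1).\tag{4}$$

Take $W\subset R$ from Lemma 2 and put $n:=\#W$ and $\nu:=n(N-n)/N$. By Lemma 2 and (2), $0<n<N$ with probability tending to one. Given $\mathbf Z$, the mean of $\hat p$ is $p$, and the mean $q'$ of $\hat q$ satisfies
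$$\delta':=p-q'=\delta\,\frac{N-\#R}{N-n}\le\delta\le\sigma^2.$$
Let $\xi:=|\hat p-p|+|\hat q-q'|$. Every label has variance at most $\sigma^2$, and $\nu\le\min(n,N-n)$. Therefore $\mathbb E(\xi\mid\mathbf Z)\le2\sigma/\sqrt\nu$.

We claim that

$$\sqrt{2T(W)}\ge\sqrt\nu\,\frac{\delta'-2\xi}\sigma=\sqrt\nu\,\frac{\delta'}\sigma-O_p(1).\tag{5}$$

The inequality is trivial if $\xi\ge\delta'$. Otherwise put $\eta:=\xi/\delta'<1$. Then
$$\hat p-\hat q\ge(1-\eta)\delta'>0,\qquad\hat p(1-\hat q)\le p(1-q')+\xi\le(1+\eta)\sigma^2,$$
and (5) follows from Lemma 1 and $(1-\eta)/\sqrt{1+\eta}\ge1-2\eta$.

Now $\sqrt\nu\,\delta'\ge\sqrt n\,\delta\,(1-\#R/N)$ and $\#R/N=f+O_p(N^{-1/2})$. Since $\delta/\sigma\le1$, (5) and Lemma 2 give
$$\sqrt{2T(W)}\ge(1-f)(1-4\gamma)\sqrt{Nf}\,\frac\delta\sigma-O_p(1)\ge(1-\ell^{-1/2})\sqrt{ND}-O_p(1).$$
The last step uses $4\gamma=\frac23\ell^{-1/2}$ and $f\le2^{-\ell}\le\frac13\ell^{-1/2}$. Substituting $\sqrt{ND}=\sqrt{2L}+\omega$, and using $L\le\ell$ and (4), we obtain
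$$\sqrt{2T(W)}-\sqrt{2c_\ell}\ge(1-3^{-1/2})\,\omega-O_p(1).$$
Thus $W$ is significant with probability tending to one. $\square$

**Proof of Theorem 1(b1).** As in Walther (2010), we place the alternatives on disjoint strips. Averaging and truncating likelihood ratios is a classical technique; see Lepski and Tsybakov (2000), Dümbgen and Spokoiny (2001) and Ingster and Suslina (2003).

Since $L\to\infty$, we may replace $\varepsilon_N$ by $\min(\varepsilon_N,1)$. By continuity there are $M:=\lfloor1/f\rfloor$ disjoint vertical strips $S_1,\dots,S_M$, each of probability $f$. Put $q:=1/2$ and $p:=(1+\theta)/2$, where $\theta>0$ solves
$$ND=Nf(1-f)\frac{\theta^2}{1+\theta}=(2-\varepsilon_N)L.$$
Because $Nf\ge(\log N)^2\ge L^2$, we have $\theta=O(L^{-1/2})$. Hence $Nf\theta^2=(2-\varepsilon_N)L+O(\sqrt L)$.

Let $P_0$ be the null model with success probability $1/2$, let $P_j$ be the alternative with cluster $S_j$, and put $\Lambda_j:=dP_j/dP_0$. Under $P_j$, $\log\Lambda_j$ is a sum of $N$ i.i.d. terms, each equal to $\log(1\pm\theta)$ with probability $f(1\pm\theta)/2$ and to zero otherwise. Its law does not depend on $j$. Its variance is $O(Nf\theta^2)=O(L)$, and its mean is
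$$Nf\big(\theta^2/2+O(\theta^4)\big)=L-\varepsilon_NL/2+O(\sqrt L).$$
Since $\log M=L+o(1)$ and $\varepsilon_N\sqrt L\to\infty$, Chebyshev's inequality gives $P_j(\Lambda_j>\tau M)\to0$ for each fixed $\tau>0$.

Put $U:=M^{-1}\sum_j\Lambda_j1(\Lambda_j\le\tau M)$. Under $P_0$ and given $\mathbf Z$, the $\Lambda_j$ are independent with mean one. So $U$ has conditional mean at most 1 and conditional variance at most $\tau$, which implies $E_0(U-1)_+\le\sqrt\tau$. Consequently
$$\min_jE_j\phi_N\le E_0(\phi_NU)+P_1(\Lambda_1>\tau M)\le\alpha+\sqrt\tau+o(1).$$
Let $R_N$ be a strip attaining the minimum, and let $\tau\downarrow0$. $\square$

**Proof of Theorem 1(b2).** Suppose that $b_N\le A$ along a subsequence, for some $A>0$, and restrict attention to it. Increasing $b_N$ weakens the hypothesis on the power, so we may assume $b_N>0$. Exchanging $R$ with $R^c$ and label 0 with label 1 maps $(f,p,q)$ to $(1-f,1-q,1-p)$ and preserves $D$. The shape of $R$ plays no role below, so after passing to a further subsequence we may assume $f\le1/2$.

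Take $q:=0$ and $p:=b_N/m_N\in(0,1)$. Then $ND=b_N$ and $Nfp\le2A$. Write $P_1$ for this alternative and $P_0$ for the null model with success probability $q$. We obtain a contradiction by showing that $E_1(1-\phi_N)$ stays away from zero.

Under $P_0$ all labels are 0. Conditional level therefore means that $\phi_N\le\alpha+o_p(1)$ at this labeling. Under $P_1$ the locations have the same law, and all labels are 0 with probability $(1-fp)^N\ge e^{-4A}$. Hence
$$E_1(1-\phi_N)\ge(1-\alpha)e^{-4A}-o(1).$$

If the level is only unconditional, the Cauchy–Schwarz inequality gives
$$(1-\alpha)^2-o(1)\le\big(E_0(1-\phi_N)\big)^2\le E_1(1-\phi_N)\;E_1\Big(\frac{dP_0}{dP_1}\Big)^2,$$
where
$$E_1\Big(\frac{dP_0}{dP_1}\Big)^2=\Big(1+f\frac{(p-q)^2}{p(1-p)}\Big)^N\le\exp\Big(\frac{2A}{1-p}\Big).$$
Either of the two additional assumptions keeps $p$ away from 1, so this factor is bounded. $\square$

When $m_N\to\infty$, the boundary value $q=0$ is only a convenience. The last two displays hold equally for $q=1/2$ and $p\to1/2$ chosen so that $ND=b_N$.

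## References

Arias-Castro, E., Castro, R. M., Tánczos, E. and Wang, M. (2018). Distribution-free detection of structured anomalies: Permutation and rank-based scans. *J. Amer. Statist. Assoc.* **113** 789–801. arXiv:1508.03002.

Chvátal, V. (1979). The tail of the hypergeometric distribution. *Discrete Math.* **25** 285–287.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29** 124–152.

Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* **36** 1758–1785.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, New York.

Kulldorff, M. (1997). A spatial scan statistic. *Comm. Statist. Theory Methods* **26** 1481–1496.

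Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* **117** 17–48.

Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Stat.* **40** 752–769. arXiv:1211.2859.

Sason, I. and Verdú, S. (2016). $f$-divergence inequalities. *IEEE Trans. Inform. Theory* **62** 5973–6006.

Walther, G. (2010). Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.* **38** 1010–1033. arXiv:1002.4770.

Walther, G. (2022). Tail bounds for empirically standardized sums. arXiv:2109.06371.

Walther, G. and Perry, A. (2022). Calibrating the scan statistic: Finite sample performance versus asymptotics. *J. R. Stat. Soc. Ser. B* **84** 1608–1639. arXiv:2008.06136.
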